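# Re-Sketch: a Nearly Tight Limit on Order-Invariant Quantum Retraining with a Bounded Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** QC-Forest retrains a random forest from a small cache of statistics and a few quantum queries to all the accumulated data. We bound what any method of this form can achieve. We assume that the $N$ old samples are stored in an order the algorithm does not control, and that the correctness of the model does not depend on this order. We prove that a method with $S$ cached qubits and $T$ queries can be replaced by a sketch holding $O(ST+T^2)$ old samples and $O(ST\log N)$ qubits, with no access to the remaining data. When the new batch and the target model have short descriptions, the sketch can be made classical at the cost of a factor equal to their length. These bounds concern the size of the sketch and not the time to build it. We show that $ST+T^2$ is optimal up to logarithmic factors, already for a depth-one QC-Forest tree receiving one new sample. We also prove that retraining the leaf class probabilities of such a tree to error $\epsilon$ requires $ST+T^2=\tilde\Omega(\epsilon^{-2})$ on worst-case datasets of $\tilde\Omega(\epsilon^{-2})$ samples.

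## I. Introduction

Loading a dataset into quantum random access memory (QRAM) takes linear time, which cancels the speedup of many quantum learning algorithms. Kumar *et al.* [1] observed that this cost is paid only once when a model is retrained on a growing dataset. Yalovetzky *et al.* [2] developed the idea into QC-Forest. It keeps every old sample in QRAM and caches a few sums, from which the feature weights are updated exactly. Each tree is then rebuilt by quantum clustering, in a time reported to be poly-logarithmic in the number $N$ of samples. Its authors note that the stored data grows without limit, and suggest discarding or reducing old samples.

This raises a question that goes beyond forests. If retraining needs only a small cache and few queries, how much of the stored data is needed at all?

Without a cache, much is known. Cornelissen *et al.* [3] replaced the clustering subroutine by classical sampling and proved query lower bounds for one iteration. For general functions that ignore the order of their input, a line of work [4, 5] culminated in the theorem of Huang *et al.* [6] that $O(T^2)$ random samples simulate $T$ quantum queries. Their proof uses the compressed permutation oracle of Carolan and Majenz [7]. These simulations do not apply to retraining, because the cache was computed from the entire ordered dataset. Their conclusion is in fact false there: a cache can hold exact statistics, and it can hold pointers that locate any desired sample quickly [8].

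Caches have been studied in cryptography under the name of advice. The tradeoff $ST+T^2=\tilde\Omega(N)$ is known for inverting a random function [9, 10] and a random permutation [11]. Hhan, Jo and Liu [12], building on [9, 10], reduce advice to states of low degree in the oracle, which are then analyzed for each game separately. We show that the same expression $ST+T^2$ governs every order-invariant retraining task.

### A. Novel Contributions

We introduce Re-Sketch, a transformation that removes the QRAM from a retraining method with $S$ cached qubits and $T$ queries. The results below hold in the model of Section II.

1. **Compression.** A sketch of $O(ST+T^2)$ old samples and $O(ST\log N)$ qubits suffices for the same task (Theorem 1). This extends the quadratic simulation of [6] to arbitrary quantum caches. It also turns any one-way quantum communication lower bound for the task into a lower bound on $ST+T^2$.

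2. **Classical and fast variants.** The qubits can be replaced by bits when requests and targets have short descriptions (Theorem 2). With $O(S^2T^4)$ samples, the original retraining circuit can be kept and its QRAM replaced by a small table (Theorem 3).

3. **Optimality, and a limit for QC-Forest.** A depth-one QC-Forest tree attains the bound of Theorem 1 up to logarithms (Theorem 4). On a second family of datasets, no cache of size up to $1/\epsilon$ improves on amplitude estimation for the leaf probabilities by more than logarithmic factors (Theorem 5).

The main technical step is a simulation of one query from $n$ samples with error $8/\sqrt n$, valid for all states of degree up to $n/4$. The estimates in [6, 7] have an additional term of order $t/N$ at degree $t$. This term is harmless without a cache, but a cache produces degree $t\approx ST$. Combining those estimates with [12] therefore yields Theorem 1 only when $N\gg ST^2$, and a bound of $O(ST^2)$ in general. Removing the term gives the tight bound.

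Sections II and III describe the construction of the sketch and retraining from it. Section IV presents the ingredients, Section V applies the results to QC-Forest, and Section VI concludes. Two longer proofs are in the appendices.

## II. Re-Sketch-BUILD: Construction of the Sketch

The old data is a list $Z=(z_1,\dots,z_N)$ of labeled samples of $\ell$ bits each. For $\pi\in S_N$, write $Z^\pi=(z_{\pi(1)},\dots,z_{\pi(N)})$. A *request* $q$, taken from a finite set, contains the new batch and possibly a test point.

**Definition 1 (Order-invariant task).** A task consists of a set of legal datasets and, for each legal $Z$ and each $q$, a set $A(Z,q)$ of acceptable outputs. It is order-invariant if, for every legal $Z$ and every $\pi$, the list $Z^\pi$ is legal and $A(Z^\pi,q)=A(Z,q)$.

**Definition 2 (Retrainer).** An $(S,T)$-retrainer holds an $S$-qubit cache $\rho_Z$, which may depend arbitrarily on the ordered list $Z$. Given $q$, it runs a quantum algorithm on the cache with at most $T$ queries $|i,u\rangle\mapsto|i,u\oplus z_i\rangle$. It has success probability $v$ if its output lies in $A(Z,q)$ with probability at least $v$, for every legal $Z$ and every $q$. We take $S,T\ge1$.

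A *sketch* is a possibly random summary of $Z$, chosen before the request, from which a decoder answers the request with no queries.

Everything stored besides the raw samples counts toward $S$. For QC-Forest, $Z$ is the sample set of one tree, and the cache contains the feature statistics and the previous model. QC-Forest also keeps trees of partial sums, but uses them only to prepare amplitude-encoded states. Given the cached norms, amplitude amplification [13] prepares these states from raw queries, at a cost proportional to the ratio of the largest entry to the root-mean-square entry. For the $\pm1$ data of Section V, the partial sums do not depend on the data at all. Methods that sort the samples or keep a linear-size index are outside the scope of our bounds.

Let $L$ be the Hilbert space of complex functions on $S_N$, viewed as a register holding the order $\pi$. Let $L_{\le t}$ be the span of the functions that depend on at most $t$ of the values $\pi(i)$. We call these the states of degree at most $t$. The space is spanned by the indicators of $t$ prescribed values, so $\dim L_{\le t}\le N^{2t}$.

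For $C\subseteq[N]$, let $E_C$ be the orthogonal projector onto the space $L^C$ of functions that depend only on the positions $\pi^{-1}(j)$, $j\in C$. For $0<\delta<1$, set

$$k=\lceil S/\delta\rceil,\qquad P=2kT,\qquad n=\max\{4(P+T),\ \lceil 256\,T^2/\delta^2\rceil\}. \tag{1}$$

> **Algorithm 1: Re-Sketch-BUILD**
>
> **Input:** The data $Z$, an $(S,T)$-retrainer, and $\delta$.
>
> **Output:** A set $C$, the samples $Z_C=(z_j)_{j\in C}$, and a state $\sigma$.
>
> **Step 1:** If $N<2n$, keep all of $Z$ and $\rho_Z$, and stop.
>
> **Step 2:** Prepare the state $\tau$ on $L_{\le P}\otimes\mathbb C^{2^S}$ given by Lemma 1.
>
> **Step 3:** Apply to the first register the isometry $V$ of Lemma 2, which maps into $\bigoplus_{|C|=n}L^C$.
>
> **Step 4:** Measure $C$. Keep $C$, $Z_C$ and the remaining state $\sigma$. Discard all other samples.

## III. Re-Sketch-RETRAIN: Retraining without the Stored Data

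> **Algorithm 2: Re-Sketch-RETRAIN**
>
> **Input:** A request $q$ and the output of Algorithm 1.
>
> **Output:** The retrained model.
>
> **Step 1:** If all of $Z$ was kept, run the original retrainer and stop.
>
> **Step 2:** Run the original retrainer with the second register of $\sigma$ as its cache. Replace each query by the unitary $\hat O_C$ of Lemma 2, which uses the first register of $\sigma$ and the samples $Z_C$.

**Theorem 1 (Size of the sketch).** *Suppose an order-invariant task has an $(S,T)$-retrainer with success probability $v$. Then it has a sketch with success probability $v-\delta$, for every legal $Z$ and every request, consisting of*

$$O\!\left(\frac{ST}{\delta}+\frac{T^2}{\delta^2}\right)\text{ old samples with their indices, and }\ O\!\left(\frac{ST\log N}{\delta}\right)\text{ qubits.}$$

*For constant $\delta$, its total size is $O\big((ST+T^2)(\ell+\log N)\big)$ qubits.*

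*Proof.* The case $N<2n$ is immediate, so assume $N\ge 2n$.

1. *Size.* Given $C$, the state $\sigma$ is supported on $E_CL_{\le P}\otimes\mathbb C^{2^S}$. The decoder knows this subspace, and its dimension is at most $N^{2P}2^S$.

2. *Ideal run.* Start from $\tau$ and answer the queries from $Z^\pi$, controlled on the order register. By Lemma 1, this run succeeds with probability at least $v-\delta/2$. Each query raises the degree by at most one, so the degree never exceeds $t=P+T$.

3. *Simulated run.* Purify $\tau$. The isometry $V$ commutes with the gates between queries. By Lemma 2 and the triangle inequality, the final state of the simulated run is within $8T/\sqrt n\le\delta/2$ of the image under $V$ of the final ideal state. The trace distance of pure states is at most their Euclidean distance, so the success probability drops by at most $\delta/2$.

4. *Measurement.* The simulated circuit is block diagonal in $C$. Measuring $C$ in advance therefore leaves its output distribution unchanged. ∎

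The qubits cannot always be replaced by a comparable number of bits. The hidden matching problem [14], with samples of the form (index, bit), is solved by $O(\log N)$ cached qubits but needs classical sketches of size $\Omega(\sqrt N)$. Many learning tasks, however, have a short target. If the acceptable outputs are those within a fixed tolerance of a target model, the parameter $\beta$ below is at most the bit length of the request plus that of the target.

**Theorem 2 (Classical sketch).** *In Theorem 1, let $\delta$ be constant, and suppose the pair $(q,A(Z,q))$ takes at most $2^\beta$ values as $Z$ and $q$ vary. Then there is a classical sketch with success probability $v-2\delta$, consisting of $O(ST+T^2)$ old samples with their indices and $O(\beta\,ST\log N)$ further bits. Its decoder is classical, with no bound on its running time.*

*Proof.* Fix $C$ and $Z_C$. For each possible pair $(q,A)$, let $\Gamma_{q,A}$ be the measurement operator for the event that Algorithm 2, on request $q$, outputs an element of $A$. The decoder can compute these operators. Replace $\sigma$ by the description of the state $\sigma'$ of Lemma 3. The decoder computes the output distribution of Algorithm 2 on $\sigma'$ and samples from it. ∎

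The next theorem keeps more samples and in exchange controls the retraining time.

**Theorem 3 (Keeping the original circuit).** *Under the hypothesis of Theorem 1, for every legal $Z$ there is a random choice of*

- *a table of $R=O(S^2T^4/\delta^4)$ old samples,*
- *a map $h:[N]\to[R]$ with a circuit of size $\mathrm{poly}(S,T,\log N,1/\delta)$, and*
- *a new $S$-qubit cache,*

*such that the original retrainer succeeds with probability at least $v-\delta$ on each request when address $i$ is answered by table entry $h(i)$. If the original cache is classical, so is the new one.*

*Proof.* See Appendix B. ∎

The table can be read by a linear scan. Consequently, if the cache size, the sample length and the number of gates and queries are all poly-logarithmic in $N$, then the retraining step can be done in poly-logarithmic time and memory without QRAM. None of these theorems asserts that the sketch can be built quickly or maintained from one batch to the next.

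## IV. Algorithmic Contributions

### A. Replacing the Cache by a State of Low Degree

Fix $Z$. After conjugation by Hadamard gates, a query to $Z^\pi$ multiplies $|i,u\rangle$ by $(-1)^{u\cdot z_{\pi(i)}}$. We use this form throughout.

Let $0\preceq H_q(\pi)\preceq I$ be the operator on the cache that gives the probability of an output in $A(Z,q)$ when the retrainer queries $Z^\pi$. Its entries lie in $L_{\le2T}$. Write $H_q=\bigoplus_\pi H_q(\pi)$. The next lemma is the moment argument of [10, 12], followed by the minimax theorem.

**Lemma 1.** *There is a density operator $\tau$ on $L_{\le P}\otimes\mathbb C^{2^S}$ with $\operatorname{Tr}(\tau H_q)\ge v-\delta/2$ for every $q$.*

*Proof.* By the minimax theorem, it suffices to find such a state for each convex combination $H$ of the $H_q$. By order invariance, the cache $\rho_{Z^\pi}$ shows that $\|H(\pi)\|\ge v$ for all $\pi$. Hence the moments $m_j=\mathbb E_\pi\,2^{-S}\operatorname{Tr}H(\pi)^j$ satisfy $m_{2k}\ge2^{-S}v^{2k}$.

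Let $|e\rangle$ be maximally entangled between the cache and a reference system. The vector $\Phi(\pi)=(H(\pi)^k\otimes I)|e\rangle$ has degree at most $2kT=P$. By monotonicity of $L^p$ norms,

$$\frac{\langle\Phi,H\Phi\rangle}{\langle\Phi,\Phi\rangle}=\frac{m_{2k+1}}{m_{2k}}\ge m_{2k}^{1/2k}\ge v\,2^{-S/2k}\ge v-\delta/2 .$$

Normalize $\Phi$ and trace out the reference. ∎

### B. Answering a Query from the Retained Samples

Let $O$ be the query to $Z^\pi$ controlled on the order register. We give $\bigoplus_{|C|=n}L^C$ the squared norm $\mathbb E_C\|\psi_C\|^2$, with $C$ uniform.

**Lemma 2 (One-query simulation).** *Let $t\ge1$, $n\ge4t$ and $N\ge2n$. There are a data-independent isometry $V:L_{\le t+1}\to\bigoplus_{|C|=n}L^C$ and unitaries $\hat O_C$ with the following properties. Each $\hat O_C$ acts on the query registers, $L^C$ and one flag qubit, and depends on the data only through $Z_C$. With $\hat O=\bigoplus_C\hat O_C$, and with $V$ setting the flag to $|0\rangle$,*

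$$\|(\hat OV-VO)\psi\|\le\frac{8}{\sqrt n}\,\|\psi\|$$

*for every joint state $\psi$ whose order register lies in $L_{\le t}$.*

*Proof.* See Appendix A. ∎

The use of representation theory to analyze the order register follows Rosmanis [15] and Carolan and Majenz [7]. Embedding the register into a direct sum over samples is the idea of Huang *et al.* [6]. Our proof does not pass through a compressed database. We take $V$ to be a normalized conditional expectation, and compare it with a second embedding in which the queried position always holds a retained sample.

### C. Classical Description of a State

The following is the state-learning argument of Aaronson [16], in the multiplicative-weights form of [17].

**Lemma 3.** *Fix a list of at most $2^\beta$ operators $0\preceq\Gamma\preceq I$ on $\nu$ qubits. For every state $\sigma$ there is a state $\sigma'$, described by $O(\beta\nu/\delta^2)$ bits, such that $\operatorname{Tr}\Gamma\sigma'\ge\operatorname{Tr}\Gamma\sigma-\delta$ for every $\Gamma$ in the list.*

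*Proof.* Put $\zeta=\delta/2$ and $\sigma_j\propto\exp(\zeta\sum_{i<j}\Gamma_i)$. As long as some listed operator violates the inequality for $\sigma_j$, choose it as $\Gamma_j$. After $J$ steps, the Golden–Thompson inequality and $e^{\zeta\Gamma}\preceq(1+\zeta^2)I+\zeta\Gamma$ give

$$\zeta\sum_{j}\operatorname{Tr}\Gamma_j\sigma\ \le\ \ln\operatorname{Tr}e^{\zeta\sum_j\Gamma_j}\ \le\ \nu\ln2+\zeta\sum_j\operatorname{Tr}\Gamma_j\sigma_j+J\zeta^2 .$$

Thus $J\le3\nu/\delta^2$. The indices of the chosen operators describe the final state. ∎

## V. Lower Bounds: Retraining a QC-Forest Tree

We consider the smallest tree built by QC-Forest, which has depth one, two clusters and labels $\pm1$. We call it a *stump*.

The weight $w_j$ of feature $j$ is its between-class sum of squares divided by its total sum of squares, computed on the old and new samples together. This is the $\eta^2$ coefficient used in [2]. Starting from two fixed centroids, the stump runs any positive number of $k$-means iterations with squared distance $\sum_jw_j(x_j-c_j)^2$. The task is to output the fraction of samples in the first leaf that have label $+1$. This task is order-invariant.

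Both of our constructions use the fact that one new sample can determine the whole metric. Below, $\mathbf 1$ is the all-ones vector and $\circ$ is the entrywise product.

**Lemma 4 (One sample selects the weights).** *Suppose each old feature vector has the form $(u,-u)$ with $u\in\{\pm1\}^m$. Suppose also that the class $-1$ is nonempty and that the vectors $u$ sum to zero within each class. For $s\in\{\pm1\}^m$, add one sample with label $+1$ and features $\big(\frac{\mathbf 1+s}2,\frac{\mathbf 1-s}2\big)$. Then $m$ features have the same positive weight, and the others have weight zero. On these active features, an old sample reads $u\circ s$ and the new sample reads $\mathbf 1$.*

*Proof.* If the new sample has value $0$ in a feature, both class means remain zero, and so does the weight. If it has value $1$, the class means are $1/(N_++1)$ and $0$, where $N_+$ counts the old positive labels. The total sum of squares is then $N+1-1/(N+1)$. None of these numbers depends on the feature. ∎

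We will use the following assignment rule. Suppose the centroids equal $\alpha_1\mathbf 1$ and $\alpha_2\mathbf 1$ on the active features, with $\alpha_1>\alpha_2$. Then a sample is nearer the first centroid exactly when the average of its active features exceeds the threshold $(\alpha_1+\alpha_2)/2$. This average is $\langle u,s\rangle/m$ for an old sample and $1$ for the new one.

### A. Optimality of the Sketch Size

**Theorem 4 (Tightness).** *For every sufficiently large even $N$, there is a family of datasets with $O(\log N)$ features, and of one-sample requests, on which the stump task with tolerance $1/5$ has the following properties.*

1. *It is solved with probability $2/3$ by $O(\sqrt N)$ queries and no cache.*
2. *For each $1\le T\le N$, it is solved exactly by $T$ classical queries and $O(N\log N/T)$ cached bits.*
3. *Every sketch with success probability $0.6$ has $\Omega(N)$ qubits.*

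*Proof.* By Hoeffding's inequality and a union bound, for some $m=O(\log N)$ there is a set $\mathcal U$ of $N/2$ vectors in $\{\pm1\}^m$ whose pairwise inner products are at most $m/4$ in absolute value. Let $\varphi:\mathcal U\to\{\pm1\}$ be arbitrary, except that one designated value is $-1$. For each $u\in\mathcal U$, the dataset contains $(u,-u)$ and $(-u,u)$, both labeled $\varphi(u)$. All orders are legal. The requests are the samples of Lemma 4 with $s\in\mathcal U$, and the initial centroids are $\mathbf 1$ and $0$.

The first threshold is $1/2$. The first cluster therefore consists of the new sample and the old sample $(s,-s)$. On the active features, the centroids become $\mathbf 1$ and $-\mathbf 1/(N-1)$. The new threshold lies strictly between $1/4$ and $1$, so the partition never changes again. The answer is $1$ if $\varphi(s)=1$, and $1/2$ otherwise.

Item 1 follows by Grover search [13] for $(s,-s)$. For item 3, a sketch is a random access code for $N/2-1$ bits. By Nayak's bound [18], it needs $(1-H_2(0.6))(N/2-1)$ qubits, where $H_2$ is the binary entropy.

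Item 2 is Hellman's method [8]. For $T=1$, cache $\varphi$. Otherwise number the $N$ feature vectors, so that the stored order is a permutation $f$ of $[N]$, and put $t=\lfloor T/2\rfloor$. On each cycle longer than $t$, mark every $t$-th point, and cache each mark together with the preceding mark. There are at most $2N/t$ marks.

To find $f^{-1}(j)$, follow $f$ from $j$ until returning to $j$ or reaching a mark. In the second case, jump to the preceding mark and follow $f$ until reaching $j$. This takes at most $2t$ queries, and the last one reads the required label. ∎

For large $ST$, taking $N$ of order $\max\{T^2,\ ST/\log(ST)\}$ shows that the total size in Theorem 1 is optimal within a factor $O(\log^2N)$.

### B. Leaf Label Assignment

In the previous example one leaf is tiny. We now give a lower bound in which each leaf holds half of the old data.

**Theorem 5 (Cost of leaf class probabilities).** *For every sufficiently small $\epsilon>0$ there is $M=\Theta\big(1/(\epsilon^2\log(1/\epsilon))\big)$ with the following property. For every multiple $N$ of $M$, there is a family of $N$-sample datasets with $O(\log(1/\epsilon))$ features, and of one-sample requests, on which every $(S,T)$-retrainer for the stump task with tolerance $\epsilon$ and success probability $2/3$ satisfies*

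$$ST+T^2=\Omega\!\left(\frac1{\epsilon^2\log^3(1/\epsilon)}\right).$$

*On this family, $O(1/\epsilon)$ queries suffice without a cache.*

*Proof.* We use a Fourier packing on the cube, as Li, Wang and Woodruff did for subspace sketches [19]. Let $m$ be the largest odd integer with $144\,m2^m\epsilon^2<1$, and put $M=2^m$.

1. *Datasets.* Consider the labelings $y(u)=u_1u_2u_3\,\varphi(u_4,\dots,u_m)$, where $\varphi$ is an even $\pm1$-valued function. They have $M/16$ free bits. By the Gilbert–Varshamov bound, there is a set $\mathcal Y$ of $2^{\Omega(M)}$ such labelings, any two of which differ on at least a quarter of the cube.

   The dataset for $y\in\mathcal Y$ has $N/M$ copies of $(u,-u)$ with label $y(u)$, for each $u\in\{\pm1\}^m$, in any order. Each $y$ is odd and has no Fourier coefficient of degree one, so Lemma 4 applies. The requests range over all $s\in\{\pm1\}^m$, and the initial centroids are $\mathbf 1$ and $-\mathbf 1$.

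2. *The stump.* The first assignment splits the old samples by the sign of $\langle u,s\rangle$ and puts the new sample in the first cluster. By symmetry, the old samples in the two clusters have active means $\pm\alpha\mathbf 1$ for some $0<\alpha<1$. The next threshold is $(1-\alpha)/(N+2)\in(0,1/m)$. Since $|\langle u,s\rangle|\ge1$, the partition is stable. The answer is

   $$p_y(s)=\frac{(N/4)(1+F_y(s))+1}{N/2+1},\qquad F_y(s)=\mathbb E_u\,y(u)\,\mathrm{Maj}(u\circ s).$$

   Amplitude estimation [13] approximates it within $\epsilon$ using $O(1/\epsilon)$ queries.

3. *Separation.* Write $m=2h+1$. For $|B|=2j+1$, the Fourier coefficients of majority satisfy [20, Theorem 5.19]

   $$|\widehat{\mathrm{Maj}}(B)|=\frac{\binom hj}{\binom{2h}{2j}}\cdot\frac{\binom{2h}h}{4^h}.$$

   In each term of $\binom{2h}{2j}=\sum_i\binom hi\binom h{2j-i}$, the smaller factor is at most $\binom hj$ by unimodality. Hence $\binom{2h}{2j}\le2^{h+1}\binom hj$. Also $\binom{2h}h4^{-h}\ge1/\sqrt{2m}$. Every coefficient of odd degree therefore has magnitude at least $1/(2\sqrt{mM})$.

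   For distinct $y,y'\in\mathcal Y$, the function $y-y'$ is odd and has mean square at least $1$. Since $\hat F_y=\hat y\cdot\widehat{\mathrm{Maj}}$, Parseval's identity gives an $s$ with $|F_y(s)-F_{y'}(s)|\ge1/(2\sqrt{mM})$. For this $s$,

   $$|p_y(s)-p_{y'}(s)|\ge\frac1{6\sqrt{mM}}>2\epsilon. \tag{2}$$

4. *Counting.* A query to $N/M$ concatenated copies of a list is one query to that list. We may therefore apply Theorem 1 to the list of $M$ distinct samples. This gives a sketch with success probability $0.6$, which we regard as one mixed state $\sigma_y$ on $\nu=O((ST+T^2)m)$ qubits.

   Apply Lemma 3, with $\delta=0.05$, to the events "on request $s$, the output is within $\epsilon$ of $p$". There are $M$ requests and at most $M+1$ possible values $p$, so $\beta=O(m)$. The resulting state $\sigma'_y$ is described by $O(\nu m)$ bits and succeeds with probability at least $0.55$ on every request. By (2), distinct labelings have distinct descriptions. Thus $(ST+T^2)m^2=\Omega(M)$, which is the claim. ∎

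For $S\le1/\epsilon$, the query complexity on this family is therefore $\tilde\Theta(1/\epsilon)$. Taking $N=M$, an error of order $1/\sqrt{N\log N}$, with a small enough constant, already forces $S+T=\Omega(\sqrt N/\log N)$.

This also limits Theorem 5 of [2]. That theorem states that the leaf class counts can be estimated within additive error $\epsilon_4$ at a cost proportional to $\|Y\|/\epsilon_4$, where $Y$ is the label vector. On our family, with normalized weights, its other factors are poly-logarithmic and $\|Y\|=\sqrt{N+1}$. Taking $\epsilon_4$ to be a small multiple of $\sqrt{N/\log N}$ would contradict the bound above, so that guarantee cannot hold for the counts as stated.

## VI. Conclusions

For order-invariant retraining from raw stored samples, $S$ cached qubits and $T$ quantum queries are worth at most a sketch of size $O((ST+T^2)(\ell+\log N))$. A single QC-Forest stump shows that this is optimal up to logarithms. In this model, a task that admits poly-logarithmic retraining also admits a poly-logarithmic summary of the old data. A task that needs a large summary, such as computing accurate leaf probabilities, cannot be retrained quickly with a small cache.

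Two questions remain open. We do not know when the sketch can be maintained efficiently along a stream. We also do not know whether a classical cache always gives a classical sketch of size $\tilde O((ST+T^2)\ell)$, without the factor $\beta$ of Theorem 2.

## References

1. N. Kumar, R. Yalovetzky, C. Li, P. Minssen, M. Pistoia, "Des-q: a quantum algorithm to provably speedup retraining of decision trees," arXiv:2309.09976.
2. R. Yalovetzky, N. Kumar, C. Li, M. Pistoia, "QC-Forest: a classical-quantum algorithm to provably speedup retraining of random forest," arXiv:2406.12008.
3. A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang, "Do you know what q-means?" arXiv:2308.09701.
4. S. Aaronson, A. Ambainis, "The need for structure in quantum speedups," *Theory of Computing*, 2014.
5. A. Chailloux, "A note on the quantum query complexity of permutation symmetric functions," ITCS 2019.
6. Y. Huang, L. Li, Z. Ye, S. Zheng, "Optimal separations between randomized and quantum query complexity under permutation symmetry," arXiv:2611.08919.
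7. J. Carolan, C. Majenz, "Compressed permutation oracles revisited," arXiv:2609.28469.
8. M. Hellman, "A cryptanalytic time-memory trade-off," *IEEE Trans. Inf. Theory*, 1980.
9. K.-M. Chung, S. Guo, Q. Liu, L. Qian, "Tight quantum time-space tradeoffs for function inversion," FOCS 2020.
10. Q. Liu, "Non-uniformity and quantum advice in the quantum random oracle model," Eurocrypt 2023.
11. Akshima, T. Besselman, K.-M. Chung, S. Guo, T.-Y. Yang, "Tight quantum time-space tradeoffs for permutation inversion," 2026.
12. M. Hhan, S. Jo, Q. Liu, "An operator-norm approach to security with quantum advice," arXiv:2609.37467.
13. G. Brassard, P. Høyer, M. Mosca, A. Tapp, "Quantum amplitude amplification and estimation," arXiv:quant-ph/0005055.
14. Z. Bar-Yossef, T. S. Jayram, I. Kerenidis, "Exponential separation of quantum and classical one-way communication complexity," STOC 2004.
15. A. Rosmanis, "Tight bounds for inverting permutations via compressed oracle arguments," arXiv:2103.08975.
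16. S. Aaronson, "Limitations of quantum advice and one-way communication," *Theory of Computing*, 2005.
17. S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak, "Online learning of quantum states," NeurIPS 2018.
18. A. Nayak, "Optimal lower bounds for quantum automata and random access codes," FOCS 1999.
19. Y. Li, R. Wang, D. Woodruff, "Tight bounds for the subspace sketch problem with applications," SODA 2020.
20. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
21. T. Ceccherini-Silberstein, F. Scarabotti, F. Tolli, *Representation Theory of the Symmetric Groups*, Cambridge University Press, 2010.
22. D. Ellis, E. Friedgut, H. Pilpel, "Intersecting families of permutations," *J. Amer. Math. Soc.*, 2011.

## Appendix A: One-Query Simulation

We prove Lemma 2.

### 1. Standard facts

The group $S_N$ acts on $L$ in two commuting ways. The *position action* composes $\pi$ on the right, and the *sample action* composes it on the left. The projector $E_C$ is the average of the sample action over the permutations that fix $C$ pointwise.

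For a partition $\lambda$, let $\mathcal S^\lambda$ be the corresponding irreducible representation and $f^\lambda$ its dimension. Let $\bar\lambda$ be $\lambda$ with its first row removed, and call $|\bar\lambda|$ the *level* of $\lambda$. The *content* of a box is its column index minus its row index. We use the hook length formula and the following facts [21, 22].

- **(F1)** Under the two actions, $L=\bigoplus_\lambda L_\lambda$ with $L_\lambda\cong\mathcal S^\lambda\otimes\mathcal S^\lambda$. The space $L_{\le t}$ is the sum of the $L_\lambda$ of level at most $t$.
- **(F2)** The restriction of $\mathcal S^\lambda$ to the stabilizer of a point $i$ is the direct sum of the $\mathcal S^\mu$ obtained by removing one box. The Jucys–Murphy element $X=\sum_{i'\ne i}(i\ i')$ acts on each summand as the content of the removed box.
- **(F3)** The dimension of the subspace of $\mathcal S^\lambda$ fixed by $S_{N-n}$ is the number of standard tableaux of skew shape $\lambda/(N-n)$.

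### 2. Two embeddings

The operator $\mathbb E_CE_C$ commutes with both actions, so it is a scalar $\kappa_\lambda$ on $L_\lambda$. Suppose $\lambda$ has level $r\le\min\{n,N-n\}$. Then $\lambda/(N-n)$ consists of a row of $n-r$ boxes and a copy of $\bar\lambda$, with no column in common. Taking traces and using (F3),

$$\kappa_\lambda=\binom nr\frac{f^{\bar\lambda}}{f^\lambda}. \tag{A1}$$

Writing $\psi_\lambda$ for the component of $\psi$ in $L_\lambda$, we obtain an isometry on $L_{\le t+1}$ by setting

$$(V\psi)_C=E_C\sum_\lambda\kappa_\lambda^{-1/2}\psi_\lambda .$$

Now fix a position $i$. Let $W_\mu$ be the $\mu$-isotypic subspace of $L$ for the stabilizer of $i$ in the position action. By (F2), $W_\mu=\bigoplus_\lambda L_{\lambda\mu}$, where $\lambda$ is $\mu$ plus one box and $L_{\lambda\mu}\cong\mathcal S^\mu\otimes\mathcal S^\lambda$. Let $W$ be the sum of the $W_\mu$ of level at most $t$. Then $L_{\le t}\subseteq W\subseteq L_{\le t+1}$.

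Multiplication by a function of $\pi(i)$ commutes with the stabilizer of $i$, so it preserves each $W_\mu$. The same holds for $E_C$. Let $Q=Q_C$ be multiplication by $1[\pi(i)\in C]$. It commutes with $E_C$, and

$$\mathbb E_C\,Q_CE_C=\frac nN\sum_j1[\pi(i)=j]\ \mathbb E_{C\ni j}E_C .$$

The functions supported on $\{\pi(i)=j\}$ form a copy of the regular representation of $S_{N-1}$. Applying (A1) there, with parameters $N-1$ and $n-1$, shows that $\mathbb E_CQ_CE_C$ acts on $W_\mu$ as the scalar

$$\kappa'_\mu=\frac nN\binom{n-1}r\frac{f^{\bar\mu}}{f^\mu},\qquad r=|\bar\mu|. \tag{A2}$$

Writing $\psi_\mu$ for the component in $W_\mu$, we obtain a second isometry on $W$:

$$(V'\psi)_C=Q_CE_C\sum_\mu(\kappa'_\mu)^{-1/2}\psi_\mu .$$

In the image of $V'$, position $i$ always holds a retained sample. We will construct data-independent isometries $B_C:E_CW\to E_CW\oplus E_CW$ such that $B=\bigoplus_CB_C$ satisfies

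$$\|BV\psi-(V'\psi\oplus0)\|\le\frac4{\sqrt n}\|\psi\|\qquad(\psi\in W). \tag{A3}$$

All maps involved respect the orthogonal decomposition by $\mu$. We therefore fix $\mu$, of level $r\le t$, so that $\mu_1=N-1-r$. The hypotheses give

$$r+1\le N/4,\qquad \mu_1\ge 3N/4,\qquad N-2r\ge3N/4,\qquad n-r\ge3n/4 .$$

Let $\lambda^0$ be $\mu$ with a box added to the first row. This box has content $\mu_1$. From now on, $\lambda$ ranges over the *other* shapes obtained by adding a box to $\mu$. They have level $r+1$, and the content $c_\lambda$ of the new box lies in $[-r-1,\,r-1]$. Let $\Pi_0$ and $\Pi_\lambda$ project onto $L_{\lambda^0\mu}$ and $L_{\lambda\mu}$, and put $\Pi_1=\sum_\lambda\Pi_\lambda$.

Define $a_0=\kappa'_\mu/\kappa_{\lambda^0}$ and $a_\lambda=\kappa'_\mu/\kappa_\lambda$. By (A1), (A2) and the hook length formula, $a_\lambda$ is the product of the first-row hook lengths of $\mu$ divided by the same product for $\lambda$. Only the hook above the new box changes, and it grows from $\mu_1-c_\lambda-1$ to $\mu_1-c_\lambda$. Hence

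$$1-a_\lambda=\frac1{\mu_1-c_\lambda}\le\frac1{N-2r}\le\frac4{3N}. \tag{A4}$$

### 3. The probability that position $i$ holds a retained sample

Fix $C$. Let $G=\Pi_0Q\Pi_0$, regarded as an operator on $Y=E_CL_{\lambda^0\mu}$. Write $\operatorname{avg}$ for the average over an orthonormal eigenbasis of $G$.

**Lemma 5.** *The eigenvalues $\gamma$ of $G$ satisfy*

$$\gamma\ge\frac{n-r}N\qquad\text{and}\qquad\operatorname{avg}\Big(\sqrt{\gamma/a_0}-1\Big)^2\le\frac{16}{9N}.$$

*Proof.* Let $X$ act through the position action. We first record two facts about a unit vector $\omega\in L^C$.

- If $Q\omega=0$, then $\langle\omega,X\omega\rangle=N-n-1$. Indeed, take $\pi$ with $\pi(i)\notin C$. Exchanging $i$ with one of the $N-n-1$ other positions that hold a sample outside $C$ leaves the value of $\omega$ unchanged. Every other exchange leads outside the support of $\omega$.
- If $Q\omega=\omega$, then $\langle\omega,X\omega\rangle\le n-1$, because $QXQ$ is the adjacency operator of an $(n-1)$-regular graph on $\{\pi:\pi(i)\in C\}$.

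Let $u\in Y$ be a unit eigenvector of $G$, with eigenvalue $\gamma=\|Qu\|^2$. Since $Xu=\mu_1u$ and $\mu_1>n-1$, the second fact gives $\gamma<1$. Put

$$\omega_u=(I-Q)u/\sqrt{1-\gamma},\qquad b_\lambda=\|\Pi_\lambda\omega_u\|^2 .$$

Then $\Pi_0\omega_u=\sqrt{1-\gamma}\,u$, so $\sum_\lambda b_\lambda=\gamma$. The first fact and (F2) give $N-n-1=\mu_1(1-\gamma)+\sum_\lambda c_\lambda b_\lambda$, that is,

$$\mu_1\gamma-(n-r)=\sum_\lambda c_\lambda b_\lambda. \tag{A5}$$

The right side is at least $-(r+1)\gamma$, and $\mu_1+r+1=N$. This proves the first claim.

For the second claim, put $\theta=(n-r)/\mu_1$. Applying Cauchy–Schwarz to (A5),

$$(\sqrt\gamma-\sqrt\theta)^2\le\frac{(\gamma-\theta)^2}\gamma\le\frac1{\mu_1^2}\sum_\lambda c_\lambda^2\,b_\lambda. \tag{A6}$$

As $u$ runs over the eigenbasis, the vectors $\omega_u$ are orthonormal, because $\langle(I-Q)u,(I-Q)u'\rangle=\langle u,(I-G)u'\rangle$. They lie in the range of the projector $(I-Q)E_C$. The traces below do not depend on $C$, by conjugation with the sample action, so each equals its average over $C$. Therefore

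$$\sum_ub_\lambda\le\operatorname{Tr}\big[\Pi_\lambda(I-Q)E_C\big]=(1-a_\lambda)\binom n{r+1}f^{\bar\lambda}f^\mu,$$

$$\dim Y=\operatorname{Tr}[\Pi_0E_C]=\binom nrf^{\bar\mu}f^\mu,\qquad \operatorname{avg}\gamma=\frac{\operatorname{Tr}[\Pi_0QE_C]}{\dim Y}=a_0 .$$

With $p_\lambda=f^{\bar\lambda}/\big((r+1)f^{\bar\mu}\big)$, inequality (A4) now gives

$$\operatorname{avg}b_\lambda\le\frac{(n-r)\,p_\lambda}{N-2r}. \tag{A7}$$

The numbers $p_\lambda$ form Kerov's transition measure of $\bar\mu$, and we recall the computation of its first two moments. Consider the $\bar\mu$-isotypic subspace, under $S_r$, of the regular representation of $S_{r+1}$. By (F2), the element $J=\sum_{j\le r}(j\ \ r{+}1)$ has eigenvalue $c_\lambda+1$ on a fraction $p_\lambda$ of this subspace. The projector onto the subspace lies in the group algebra of $S_r$, so only the terms of $J$ and $J^2$ that lie in $S_r$ contribute to their traces on it. There are no such terms in $J$, and in $J^2$ they are $r$ copies of the identity. Thus $c_\lambda+1$ has mean $0$ and second moment $r$, and $\sum_\lambda p_\lambda c_\lambda^2=r+1$.

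Combining this with (A6) and (A7),

$$\operatorname{avg}\Big(\sqrt{\gamma/\theta}-1\Big)^2\le\frac{r+1}{\mu_1(N-2r)}\le\frac4{9N}.$$

In the mean-square norm, $\sqrt{\gamma/a_0}$ is the normalization of the vector $\sqrt{\gamma/\theta}$. Normalizing a vector at most doubles its distance from a given unit vector. This proves the second claim. ∎

### 4. Converting between the embeddings

By Lemma 5, $G$ is invertible. The map $U=QG^{-1/2}:Y\to E_CW_\mu$ is an isometry, and $F=UU^\dagger$ projects onto its range. For $u\in E_CW_\mu$, define

$$B_Cu=\big(U\Pi_0u+(I-F)\Pi_1u\big)\ \oplus\ F\Pi_1u .$$

The three terms are mutually orthogonal, so $B_C$ is an isometry. We bound the error in (A3) on the two parts of $W_\mu$.

*The range of $\Pi_0$.* For $\psi\in L_{\lambda^0\mu}$,

$$(V'\psi)_C=a_0^{-1/2}Q(V\psi)_C=U(G/a_0)^{1/2}(V\psi)_C .$$

The squared error is therefore $\langle\psi,D\psi\rangle$, where

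$$D=\kappa_{\lambda^0}^{-1}\ \mathbb E_C\Big[E_C\big(I-(G/a_0)^{1/2}\big)^2E_C\Big]$$

acts on $L_{\lambda^0\mu}$. This operator commutes with the sample action and with the stabilizer of $i$. These act irreducibly on $L_{\lambda^0\mu}$ together, so $D$ is a scalar. Since $\dim Y=\kappa_{\lambda^0}\dim L_{\lambda^0\mu}$, taking the trace shows that the scalar is $\operatorname{avg}(\sqrt{\gamma/a_0}-1)^2$. By Lemma 5, the error is at most $\frac4{3\sqrt N}\|\psi\|$.

*The range of $\Pi_1$.* Let $\psi=\sum_\lambda\psi_\lambda$ be a unit vector. The definitions of $\kappa_\lambda$ and $\kappa'_\mu$, together with (A4), give

$$\|(I-Q)V\psi\|^2=\sum_\lambda(1-a_\lambda)\|\psi_\lambda\|^2\le\frac4{3N},$$

$$\|V\psi-V'\psi\|^2=2\sum_\lambda(1-\sqrt{a_\lambda})\|\psi_\lambda\|^2\le\frac8{3N}.$$

Since $\Pi_0(V\psi)_C=0$, we have $U^\dagger(V\psi)_C=-G^{-1/2}\Pi_0(I-Q)(V\psi)_C$. The first claim of Lemma 5 then gives

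$$\|FV\psi\|^2\le\frac N{n-r}\cdot\frac4{3N}\le\frac{16}{9n}.$$

The vector $BV\psi-(V\psi\oplus0)$ has norm $\sqrt2\,\|FV\psi\|$. The error on this part is thus at most $\frac{4\sqrt2}{3\sqrt n}+\sqrt{\frac8{3N}}$.

Adding the two bounds and using $N\ge2n$, the error on $W_\mu$ is at most

$$\Big(\tfrac{2\sqrt2}3+\tfrac{4\sqrt2}3+\tfrac2{\sqrt3}\Big)\frac{\|\psi\|}{\sqrt n}\le\frac{4\|\psi\|}{\sqrt n}.$$

This proves (A3).

### 5. The simulated query

Fix a basis state of the query registers, with address $i$. The true query is multiplication by $g(\pi(i))$, where $g(j)\in\{\pm1\}$ is determined by $z_j$. Call this operator $M$.

Let $g_C$ agree with $g$ on $C$ and equal $1$ elsewhere, and let $M_C$ be multiplication by $g_C(\pi(i))$. This unitary depends only on $Z_C$, commutes with $E_C$, and satisfies $QM=M_CQ$. Since $M$ preserves each $W_\mu$, it follows that $(V'M\psi)_C=M_C(V'\psi)_C$.

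Identify the two summands in the target of $B_C$ with the values $0$ and $1$ of the flag qubit. Extend $B_C$, viewed as acting on states with flag $0$, to a unitary $\hat B_C$ on $L^C\otimes\mathbb C^2$. Define $\hat O_C=\hat B_C^\dagger M_C\hat B_C$. With $\hat B=\bigoplus_C\hat B_C$ and $\hat M=\bigoplus_CM_C$, we have on $W$

$$\hat OV-VM=\hat B^\dagger\big[\hat M(\hat BV-V')+(V'-\hat BV)M\big].$$

By (A3), this operator has norm at most $8/\sqrt n$ on $W\supseteq L_{\le t}$.

Finally, $V$ does not depend on the query registers, and both queries are block diagonal in their basis states. The bound therefore holds for superposed queries and with any additional workspace. ∎

## Appendix B: Keeping the Original Circuit

We prove Theorem 3 by combining the moments of Section IV A with Zhandry's small-range distributions, which also underlie the simulation in [5]. Put

$$k=\lceil2(S+1)/\delta\rceil,\qquad\Delta=2kT,\qquad R_0=\lceil(48kT^2/\delta)^2\rceil .$$

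If $N\le R_0$, keep all the data. Assume from now on that $N>R_0$.

**Hash functions.** For each $R\le R_0$, fix a $\Delta$-wise independent family of maps $h:[N]\to[R]$ with uniform values and circuits of size $\mathrm{poly}(\Delta,\log N)$. To construct one, take each prime factor $\rho$ of $R$, with multiplicity. Evaluate an independent random polynomial of degree less than $\Delta$ over the smallest field of characteristic $\rho$ with at least $N$ elements, and keep one coordinate of the result.

Call $f=\pi\circ h$ *admissible* if $\pi\in S_N$ and $h$ belongs to one of these families. The list $(z_{f(i)})_i$ can be read through $h$ from the table $z_{\pi(1)},\dots,z_{\pi(R)}$.

Define $H_q(f)$ as in Section IV A, with queries answered from this list and with the acceptable set still $A(Z,q)$. By the minimax theorem, it suffices to show that every convex combination $H$ of the $H_q$ satisfies

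$$v':=\max_{f\text{ admissible}}\|H(f)\|\ge v-\delta .$$

**A polynomial in $1/R$.** The quantity $\operatorname{Tr}H(f)^k$ is a linear combination of indicators of events $f(i_1)=j_1,\dots,f(i_u)=j_u$, with $u\le\Delta$ distinct positions. Suppose such an event involves $e$ distinct values $j$. For uniform $\pi$ and random $h$, its probability is

$$\frac{\xi^{\,u-e}\prod_{s<e}(1-s\xi)}{N(N-1)\cdots(N-e+1)},\qquad\xi=1/R .$$

At $\xi=0$, this is the probability of the same event for a uniform permutation. Hence there is a real polynomial $F$ of degree at most $\Delta$ with

$$F(0)=\mathbb E_\pi\operatorname{Tr}H(\pi)^k\ge v^k,\qquad 0\le F(1/R)\le2^S(v')^k\quad(1\le R\le R_0).$$

**Extrapolation.** Let $a=4\Delta^2$ and $\mathcal I=[1/R_0,1/a]$. Since $R_0\ge2a$, this interval has length at least $1/(2a)$. Each of its points is within $1/(2a^2)$ of some $1/R\in\mathcal I$. Markov's polynomial inequality gives $\max_{\mathcal I}|F'|\le4a\Delta^2\max_{\mathcal I}|F|$. Therefore

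$$\max_{\mathcal I}|F|\le2^S(v')^k+\tfrac12\max_{\mathcal I}|F| ,$$

so $\max_{\mathcal I}|F|\le 2^{S+1}(v')^k$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $\Delta$ bounded by $1$ on $[-1,1]$ is bounded by $e^{\Delta\sqrt{2y}}$ at distance $y$ from that interval. After rescaling $\mathcal I$ to $[-1,1]$, the point $0$ is at distance $y\le16\Delta^2/R_0$. It follows that

$$v^k\le2^{S+1}(v')^k\exp\!\big(6\Delta^2/\sqrt{R_0}\big)\le(v')^ke^{\delta k}.$$

Thus $v'\ge ve^{-\delta}\ge v-\delta$.

If the original cache is classical, we may assume that the retrainer begins by measuring it. The new cache can then be measured in advance as well. ∎
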